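\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newcommand{\keywords}[1]{\noindent\textbf{Keywords:} #1}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Identifiability of Large Hypergraph Embeddings of Range at Least Four via Triangle Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A null vertex allows one embedding to describe hyperedges of all sizes up to a range $m$. We determine how large the embedding dimension $r$ can be before identifiability is lost. Let $\varphi$ be the number of potential hyperedges on $n$ vertices, and suppose $\varphi\ge 40n^3$, which holds for every $m\ge4$ once $n\ge 966$. Then a generic embedding is locally identifiable if and only if $nr\le\varphi$. If also $m\le n/2$, it is unique up to column permutations whenever $nr<\varphi$.

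The main tool is a general theorem of Alexander--Hirschowitz type. A sum of polynomial components, each with $q$ parameters, in a space of dimension at least $40q^3$ has the expected dimension for every number of components, under two assumptions. One is a condition on derivatives of order at most three at a single point. The other is a balance condition, which is automatic under irreducible symmetry. The same theorem gives the generic rank of complex $n\times\cdots\times n$ tensors of order $k\ge4$, and proves the Baur--Draisma--de Graaf conjecture for the Grassmannians $\mathrm{Gr}(k,n)$ with $4\le k\le n/2$, in both cases for all but finitely many pairs $(n,k)$.
\end{abstract}

\keywords{Generic rank, identifiability, non-uniform hypergraph, secant variety, tensor decomposition}

\section{Introduction}

Multi-way interactions are often analyzed by assigning a vector to each vertex of a hypergraph and reading communities from the distances between the vectors. Such an analysis is meaningful only when the distribution of the hypergraph determines those distances. In the hypergraph embedding model (HEM) of Zhen and Wang (2021), hyperedges of size less than $m$ are padded with a null vertex whose embedding is fixed, and the transformed link probabilities form a symmetric tensor of rank at most $r$. The dimension $r$ may grow with the number $n$ of vertices. The model has $nr$ parameters and $\varphi(n,m)=\sum_{s=1}^m\binom ns$ link probabilities, so it cannot be identifiable when $nr>\varphi(n,m)$. We ask whether there is any other obstruction.

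Zhen and Wang (2021) work with $r\ll n$ and appeal to the uniqueness theorem of Sidiropoulos and Bro (2000). That theorem assumes a fully observed tensor and applies only when $r\le(mn+1)/2$. For partially observed tensors, Cruickshank et al.\ (2023) and Mohammadi et al.\ (2025) relate identifiability to rigidity and matroid theory, and Hamaguchi and Tanigawa (2024) treat random entries at fixed rank. For the off-diagonal entries of a symmetric tensor of order $m$, Alexandr et al.\ (2023) prove local identifiability up to ranks of order $n^{m-2}$.

Whether a count of parameters is exact is the classical problem of secant defectivity. It was solved for symmetric tensors by Alexander and Hirschowitz (1995), for $n\times n\times n$ tensors by Lickteig (1985), for $2\times\cdots\times2$ tensors by Catalisano et al.\ (2011), and for partially symmetric tensors of degree at least three in every factor by Abo et al.\ (2024). Abo et al.\ (2009) conjectured the answer for general tensors, and located the generic rank of $n\times\cdots\times n$ tensors to within about $n$. Baur et al.\ (2007) conjectured the answer for alternating tensors. The strongest general result known to us is that of Taveira Blomenhofer and Casarotti (2023). For an invariant cone of dimension $q$ in an irreducible module of dimension $N$, they show that the count is exact when $r\le N/q-q$ or $r\ge N/q+q$. This leaves open the values near $N/q$, which decide the generic rank and the exact limit of identifiability. HEM has a further difficulty. Since the null embedding is fixed, its components carry no free weights, and it is not a secant variety.

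In this paper we close the remaining window when $N\ge40q^3$, for models with or without free weights that satisfy the two assumptions of Section 4. The method is simplest for HEM. Let three columns of the embedding matrix merge along a small triangle. The limit of their tangent spaces consists of a part that depends only on the location and the plane of the triangle, together with one third-order derivative. By changing the shape of the triangle, this derivative can be chosen freely in a four-dimensional space. We merge nearly all columns in threes, which produces about $r/3$ free choices. The best joint choice is given exactly by Rado's transversal theorem, and the choices are numerous enough to absorb the error in the approximate results.

There are three main results. Theorem 1 gives the exact dimension of a general polynomial sum model for every number of components. Theorem 2 shows that for $m\ge4$ and large $n$ the parameter count is the only obstruction to local identifiability of HEM. When $m\le n/2$, it also shows that one spare link probability suffices for global identifiability. Corollaries 1 and 2 prove the conjectures of Abo et al.\ (2009) and Baur et al.\ (2007) for every format with $N\ge40q^3$. The size condition excludes order three. All results concern generic parameters, and we make no claim about estimation error or computation.

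Section 2 fixes notation and Section 3 develops the collision method. Section 4 states the two theorems, and Section 5 applies the first to classical tensor models. Section 6 lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$. A property holds for \emph{generic} parameters if it holds outside a proper algebraic subset. The real points of such a subset of $\C^d$ have Lebesgue measure zero. A matrix with polynomial entries attains its largest rank at generic parameters. We write $\partial_u$ for the derivative in direction $u$.

Let $\bm\alpha\in\mathbb R^{n\times r}$ be an embedding matrix, and let $m\le n$. In HEM the null vertex has embedding $r^{-1/2}\bm 1_r$. Each set $S\subseteq[n]$ with $1\le|S|\le m$ is a hyperedge independently with probability $s_n(1+e^{-\theta_S})^{-1}$, where $s_n\in(0,1]$ is known and
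\begin{equation}\label{hem}
\theta_S=r^{-(m-|S|)/2}\sum_{j=1}^r\prod_{i\in S}\alpha_{ij}
=r^{-m/2}\sum_{j=1}^r(\sqrt r\,\bm\alpha_{\cdot j})^S .
\end{equation}
The distribution of the hypergraph and the vector $(\theta_S)$ determine each other. We call $\bm\alpha$ \emph{locally identifiable} if it is isolated among the matrices with the same $(\theta_S)$. We call it \emph{identifiable} if all these matrices are column permutations of $\bm\alpha$.

More generally, let $\phi:\C^d\to V$ be a polynomial map, where $d\ge2$ and $\dim V=N$. We consider two kinds of sum model:
\[
\begin{array}{lllll}
\text{unweighted:}&\sum_{j=1}^r\phi(x_j),&q=d,&\nu=1,&T(x)=\{\partial_w\phi(x):w\in\C^d\};\\[4pt]
\text{weighted:}&\sum_{j=1}^r\lambda_j\phi(x_j),&q=d+1,&\nu=3,&T(x)=\C\phi(x)+\{\partial_w\phi(x):w\in\C^d\}.
\end{array}
\]
Here $x_1,\dots,x_r\in\C^d$, and $q$ is the number of parameters in one component. The constant $\nu$ will count the free vectors in a collision. The image of the model has dimension equal to the generic rank of its Jacobian, namely
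\[
\rho_r=\dim\{T(x_1)+\dots+T(x_r)\}\quad\text{for generic }x_1,\dots,x_r .
\]
Clearly $\rho_r\le\min(qr,N)$. In the weighted case, $\rho_r$ is the dimension of the cone over the $r$th secant variety. By \eqref{hem}, HEM is the unweighted model of
\begin{equation}\label{phi}
\phi(x)=(x^S)_{1\le|S|\le m},\qquad q=n,\qquad N=\varphi(n,m).
\end{equation}

\section{Dimension via triangle collisions}

This section introduces the three ingredients of the method: the limit of three merging columns, the optimal choice of many such limits, and an approximate dimension formula.

\subsection{Three merging columns}

For $\xi=(x,u,v)\in\C^{3d}$, define
\begin{align*}
U^-(\xi)&=T(x)+\{\partial_u\partial_w\phi(x)+\partial_v\partial_z\phi(x):w,z\in\C^d\},\\
C(\xi)&=\spn\{\partial_u^3\phi(x),\ \partial_u^2\partial_v\phi(x),\ \partial_u\partial_v^2\phi(x),\ \partial_v^3\phi(x)\},\\
U^+(\xi)&=U^-(\xi)+C(\xi).
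\end{align*}
Since $\partial_u\partial_v=\partial_v\partial_u$, the dimensions of $U^-$ and $U^+$ are at most
\[
b^-=q+2d-1=3q-\nu\qquad\text{and}\qquad b^+=b^-+4 .
\]
Let $h_1,h_2,h_3$ be pairwise independent vectors in $\spn\{u,v\}$. The corresponding \emph{triangle space} at $\xi$ is the subspace $F\subseteq C(\xi)$ spanned by
\[
\partial_{h_1}\partial_{h_2}\partial_{h_3}\phi(x)\ \text{ (unweighted)},\qquad\text{or by}\qquad
\partial_{h_1}^3\phi(x),\ \partial_{h_2}^3\phi(x),\ \partial_{h_3}^3\phi(x)\ \text{ (weighted)}.
\]
It has dimension at most $\nu$.

\begin{lemma}\label{triangle}
For every triangle space $F$ at $\xi=(x,u,v)$, there are $p_1,p_2,p_3\in\C^d$ such that each vector of $U^-(\xi)+F$ is the limit, as $\epsilon\to0$, of vectors in $\sum_{a=1}^3T(x+\epsilon p_a)$.
\end{lemma}

In the weighted case such limits are known as collisions of double points; see Ciliberto and Miranda (2005) and Galuppi (2019). Galuppi and Oneto (2022) used a collision of $d+1$ double points, compared with a triple and a quadruple point, to prove non-defectivity. We use planar collisions whatever the value of $d$, and we use about $r/3$ of them at once. Their advantage is that $F$ can be varied freely while $U^-(\xi)$ stays fixed.

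\subsection{Choosing the triangles}

\begin{proposition}\label{rado}
Fix a subspace $Y\subseteq V$, let $\xi_1,\dots,\xi_K$ be generic, and put $\Sigma^\pm=Y+\sum_{j=1}^KU^\pm(\xi_j)$. There are triangle spaces $F_j$ at $\xi_j$ such that
\[
\dim(\Sigma^-+F_1+\dots+F_K)=\min\{\dim\Sigma^-+\nu K,\ \dim\Sigma^+\}.
\]
\end{proposition}

Proposition \ref{rado} turns one exact problem into two problems with room to spare. When $qr$ is close to $N$ and $K$ is close to $r/3$, it suffices to show that the sum defining $\Sigma^-$ is direct and that $\Sigma^+=V$. The first sum has about $\nu K$ fewer generators than $N$, and the second has about $(4-\nu)K$ more.

\subsection{An approximate dimension formula}

Let $U(\xi)\subseteq V$ be the column space of a matrix whose entries are polynomials in $\xi$, and let $b\ge1$ be its generic dimension. Let $\sigma_k$ be the dimension of a sum of $k$ generic members of this family. For a subspace $W$, let $\kappa(W)$ be the generic dimension of $U(\xi)\cap W$. We say that $g\in GL(V)$ \emph{preserves} the family if $gU(\xi)=U(\Psi(\xi))$ on some non-empty open set, with $\Psi$ locally biholomorphic.

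\begin{lemma}\label{stat}
(a) For every $k\ge1$ there are an integer $l\in[k,k+b]$ and a subspace $W$, invariant under all maps that preserve the family, such that
\begin{equation}\label{formula}
\sigma_l=\dim W+l\,\{b-\kappa(W)\}.
\end{equation}
(b) Suppose $\kappa(W)/b\le\dim W/N$ for all such invariant subspaces $W$. Then $\sigma_k=kb$ if $(k+b)b\le N$, and $\sigma_k=N$ if $(k-b)b\ge N$.
\end{lemma}

This is the stationarity argument of \AA dlandsvik (1988), Nenashev (2017), and Taveira Blomenhofer and Casarotti (2023). We include a proof because the module arising from HEM is reducible. The uncertainty in part (b) is of order $b^2$, so Proposition \ref{rado} can absorb it once $K$ is a large multiple of $q^2$.

\section{Identifiability theory}

\subsection{Exact dimension of sum models}

A \emph{symmetry} of $\phi$ is a map $g\in GL(V)$ such that, on some non-empty open set,
\[
g\phi(x)=\phi(\psi(x))+c\ \text{ (unweighted)},\qquad\text{or}\qquad g\phi(x)=\lambda(x)\phi(\psi(x))\ \text{ (weighted)}.
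\]
Here $\psi$ is locally biholomorphic, $c\in V$ is constant, and $\lambda$ is holomorphic and nowhere zero. The chain and product rules give $gU^\pm(x,u,v)=U^\pm(\psi(x),D\psi(x)u,D\psi(x)v)$. Hence every symmetry preserves both families $U^\pm$.

\begin{assumption}
There is a point $\xi$ with $\dim U^+(\xi)=b^+$.
\end{assumption}

\begin{assumption}
For every subspace $W$ invariant under all symmetries of $\phi$, for both signs, and for generic $\xi$,
\[
\frac{\dim\{U^\pm(\xi)\cap W\}}{b^\pm}\le\frac{\dim W}{N}.
\]
\end{assumption}

Assumption A is a rank condition on one matrix with at most $3q+3$ columns. It implies that $T$, $U^-$ and $U^+$ have generic dimensions $q$, $b^-$ and $b^+$. Assumption B says that no invariant subspace receives more than its share of $U^\pm$. It holds automatically when the symmetries act irreducibly on $V$. For an arbitrary collection of potential hyperedges, coordinate scalings are symmetries, so it is enough to check subspaces spanned by coordinates. Neither assumption involves $r$.

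\begin{theorem}\label{main}
Suppose that Assumptions A and B hold and that $N\ge40q^3$. Then
\[
\rho_r=\min(qr,N)\qquad\text{for every }r\ge1 .
\]
\end{theorem}

Assumption A cannot be omitted, however large $N$ is. Consider the weighted model of $\phi(y,z)=(y^iz^j)_{0\le i\le2,\,0\le j\le2a}$. It has $q=3$ and $N=3(2a+1)$, and its symmetries act irreducibly. Some non-zero polynomial of bidegree $(1,a)$ vanishes at any given $2a+1$ points. Its square annihilates their tangent spaces, so $\rho_{2a+1}<N$.

A size condition is needed as well. Tensors of format $2\times2\times n\times n$ with $n\ge3$ satisfy both assumptions, by the proof of Corollary \ref{segre}, but they are defective (Abo et al., 2009). They have $N=(q-1)^2$. The best possible exponent of $q$ in Theorem \ref{main} therefore lies between two and three.

\subsection{Identifiability of the hypergraph embedding}

\begin{theorem}\label{hemthm}
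Suppose $\varphi(n,m)\ge40n^3$, and let $r\ge1$. For almost every $\bm\alpha\in\mathbb R^{n\times r}$, the following hold in HEM.
\begin{enumerate}
\item[(a)] The Jacobian of $\bm\alpha\mapsto(\theta_S)$ has rank $\min\{nr,\varphi(n,m)\}$, and $\bm\alpha$ is locally identifiable if and only if $nr\le\varphi(n,m)$.
\item[(b)] If $m\le n/2$ and $nr<\varphi(n,m)$, then $\bm\alpha$ is identifiable.
\end{enumerate}
\end{theorem}

The size condition forces $m\ge4$. Since $\binom n4\ge n^3(n-6)/24$, it holds for all $m\ge4$ when $n\ge966$. In part (b) the competing embedding is arbitrary and need not be generic. Column permutations preserve the distances between rows, so every community structure defined through those distances is identifiable too.

Thus for $4\le m\le n/2$ and $n\ge966$, generic identifiability is decided for every $r$, except when $nr$ equals $\varphi(n,m)$. For fixed $m$ the limit is about $n^{m-1}/m!$, far beyond the range of Kruskal-type conditions.

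\section{Two classical tensor models}

We apply Theorem \ref{main} to general tensors, which underlie embeddings of multipartite hypergraphs, and to alternating tensors. Ranks are over $\C$.

\subsection{General tensors}

\begin{corollary}\label{segre}
Let $n_1,\dots,n_k\ge2$, $N=\prod_in_i$ and $q=1+\sum_i(n_i-1)$, and suppose $N\ge40q^3$. For every $r$, the tensors of rank at most $r$ in $\C^{n_1}\otimes\dots\otimes\C^{n_k}$ form a set of dimension $\min(qr,N)$. The generic rank is $\lceil N/q\rceil$. If $(r+1)q\le N$, a generic tensor of rank $r$ is a sum of $r$ rank-one tensors in only one way, up to order.
\end{corollary}

For the format $n\times\dots\times n$, the size condition follows from $n^{k-3}\ge40k^3$. Hence the generic rank equals
\[
\Big\lceil\frac{n^k}{k(n-1)+1}\Big\rceil
\]
for all but finitely many pairs $(n,k)$ with $n\ge2$ and $k\ge4$. The case $k=3$ is the subject of Lickteig (1985).

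\subsection{Alternating tensors}

\begin{corollary}\label{grass}
Let $1\le k\le n/2$, $N=\binom nk$ and $q=k(n-k)+1$, and suppose $N\ge40q^3$. For every $r$, the sums of $r$ decomposable tensors in $\bigwedge^k\C^n$ form a set of dimension $\min(qr,N)$. If $(r+1)q\le N$, a generic such sum determines its terms up to order. The size condition holds for all but finitely many pairs $(n,k)$ with $4\le k\le n/2$.
\end{corollary}

The conjecture of Baur et al.\ (2007) asserts this dimension formula for $3\le k\le n/2$, with four known exceptions. Corollary \ref{grass} reduces it to the case $k=3$ and finitely many other Grassmannians.

\section{Conclusion}

For large hypergraphs of range at least four, counting parameters gives the exact limit of local identifiability in HEM. When $m\le n/2$, generic embeddings are globally identifiable strictly below that limit. The dimension theorem behind these results uses only a local condition, a balance condition and the inequality $N\ge40q^3$.

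The main open case is $m=3$. There $N$ is about $n^3/6$, and the triangles are too few, by a constant factor, to absorb the error in Lemma \ref{stat}. We have also not decided global identifiability when $nr=\varphi(n,m)$ or $m>n/2$.

\appendix
\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{triangle}]
Rescale the $h_a$ by non-zero constants so that $h_1+h_2+h_3=0$. This does not change $F$. Choose points with $p_{a+1}-p_a=h_a$, indices taken modulo 3, and put $y_a=x+\epsilon p_a$.

Vectors of $T(x)$ are limits of vectors of $T(y_1)$. The quotients $\{\partial_w\phi(y_{a+1})-\partial_w\phi(y_a)\}/\epsilon$ tend to $\partial_{h_a}\partial_w\phi(x)$. As the $h_a$ span the plane of $u$ and $v$, this accounts for $U^-(\xi)$. The error formula for the trapezoidal rule gives
\[
\phi(y_{a+1})-\phi(y_a)-\frac\epsilon2\{\partial_{h_a}\phi(y_a)+\partial_{h_a}\phi(y_{a+1})\}
=-\frac{\epsilon^3}{12}\,\partial_{h_a}^3\phi(x)+O(\epsilon^4).
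\]
In the weighted case the left side lies in $T(y_a)+T(y_{a+1})$, and we divide by $\epsilon^3$. In the unweighted case we first sum over $a$. The values of $\phi$ cancel, and $\sum_a\partial_{h_a}^3=3\partial_{h_1}\partial_{h_2}\partial_{h_3}$ because $\sum_ah_a=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rado}]
The right side is an upper bound for every choice of the $F_j$. For the lower bound we use the following theorem of Rado (1942) and Perfect (1969). If $A_1,\dots,A_s$ are non-empty finite subsets of a vector space, then
\[
\max_{a_i\in A_i}\dim\spn\{a_1,\dots,a_s\}=\min_{I\subseteq[s]}\Big\{\dim\spn\bigcup_{i\in I}A_i+s-|I|\Big\}.
\]

For each $j$, fix four pairwise independent directions in the plane of $\xi_j$. Their four cubes form a basis of the binary cubics, and so do the four products of three distinct directions. Let $B_j\subseteq C(\xi_j)$ consist of the derivatives given by the cubes in the weighted case, and by the products in the unweighted case. Then $B_j$ spans $C(\xi_j)$, and any $\nu$ elements of $B_j$ lie in a triangle space.

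By genericity, the dimension of $\Sigma^-+\sum_{j\in J}C(\xi_j)$ depends only on $|J|$. Call it $h(|J|)$. Apply the theorem in $V/\Sigma^-$, with $\nu$ copies of each $B_j$. It gives triangle spaces with
\[
\dim(\Sigma^-+F_1+\dots+F_K)\ge\min_{0\le i\le K}\{h(i)+\nu(K-i)\}.
\]
For $i<K$, the increment $h(i+1)-h(i)$ is the dimension of $C(\xi_K)$ modulo $\Sigma^-+\sum_{j\le i}C(\xi_j)$. It is non-increasing in $i$. So $h$ is concave, and the minimum is attained at $i=0$ or $i=K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stat}]
(a) Write $\Sigma_i=\sum_{j\le i}U(\xi_j)$. For generic parameters,
\[
a_i:=\sigma_{i+1}-\sigma_i=b-\dim\{U(\xi)\cap\Sigma_i\}.
\]
The $b+2$ integers $a_k\ge\dots\ge a_{k+b+1}$ lie in $[0,b]$. Hence $a_l=a_{l+1}$ for some $l\in[k,k+b]$.

For this $l$, the space $U(\xi)\cap\Sigma_{l+1}$ does not change when any one of the $l+1$ summands is omitted. Thus $U(\xi)\cap\Sigma_l$ does not change when one summand is replaced by a new generic member. Replacing them one at a time gives
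\begin{equation}\label{swap}
U(\xi)\cap\sum_{j\le l}U(\xi_j)=U(\xi)\cap\sum_{j\le l}U(\xi_j')
\end{equation}
for generic $\xi,\xi_j,\xi'_j$.

Let $W$ be the subspace of vectors that lie in $\sum_{j\le l}U(\xi_j')$ for generic $\xi_1',\dots,\xi'_l$. Generically $W\subseteq\Sigma_l$, and \eqref{swap} shows that $U(\xi)\cap\Sigma_l=U(\xi)\cap W$. It follows that $U(\xi)\cap(W+\Sigma_i)=U(\xi)\cap W$ for all $i\le l$. So the images of $l$ generic members in $V/W$ are independent, which is \eqref{formula}. If $g$ preserves the family, then $gW\subseteq\Sigma_l$ on a non-empty open set of parameters, and hence generically. Therefore $gW=W$.

(b) By \eqref{formula} and the hypothesis,
\[
\sigma_l\ge\frac{\kappa(W)}bN+\Big\{1-\frac{\kappa(W)}b\Big\}\,lb\ge\min(N,lb).
\]
If $(k+b)b\le N$, then $\sigma_l=lb$, and so $\sigma_k=kb$. If $(k-b)b\ge N$, apply part (a) with $k-b$ in place of $k$. This gives an $l\le k$ with $\sigma_l=N$.
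\end{proof}

\section{Proof of Theorem \ref{main}}

Independence of tangent spaces passes to smaller $r$, and spanning passes to larger $r$. So we may assume $|qr-N|\le q$. Write $r=3K+t$ with $t\in\{1,2,3\}$. Then
\[
N-4q\le3Kq\le N,\qquad K\ge\frac{40q^2-4}3\ge13q^2 ,
\]
where we used $q\ge2$. Since $b^-\le3q-1$,
\begin{equation}\label{minus}
(K+3+b^-)\,b^-\le N-K+(3q+2)(3q-1)\le N-2q^2 .
\end{equation}
On the other side,
\[
(K-b^+)\,b^+-N\ge(4-\nu)K-4q-(3q+4-\nu)^2 .
\]
In the weighted case $q\ge3$, and the right side is at least $4q^2-10q-1>0$. In the unweighted case it is at least $30q^2-22q-9>0$.

By Assumptions A and B, Lemma \ref{stat}(b) applies to both families. It shows that $K+3$ generic spaces $U^-$ are independent, and that $K$ generic spaces $U^+$ span $V$. Let $Y$ be a sum of $t$ generic tangent spaces. Each of them lies in a further generic $U^-$. In the notation of Proposition \ref{rado}, we therefore have
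\[
\dim\Sigma^-+\nu K=tq+K(3q-\nu)+\nu K=qr,\qquad\Sigma^+=V .
\]
So there are triangle spaces with $\dim(\Sigma^-+\sum_jF_j)=\min(qr,N)$. By Lemma \ref{triangle}, a basis of this space is a limit of vectors lying in a sum of $r$ tangent spaces. These vectors are independent for small $\epsilon$. Hence $\rho_r\ge\min(qr,N)$. \qed

\section{Verification of the assumptions}

\begin{lemma}\label{local}
Let $d\ge5$ and $\phi=(x^S)_{S\in H}$, where $H$ is a family of subsets of $[d]$. Suppose $H$ contains
\begin{enumerate}
\item[(i)] all singletons, and also the empty set in the weighted case;
\item[(ii)] all pairs in $[5]$ except possibly $\{4,5\}$, and for each $i>5$ at least two of $\{1,i\}$, $\{2,i\}$, $\{3,i\}$;
\item[(iii)] all triples in $[4]$.
\end{enumerate}
Then $\dim U^+(0,u,v)=b^+$ whenever the vectors $p_i=(u_i,v_i)^T$ are pairwise independent.
\end{lemma}

\begin{proof}
At $x=0$, derivatives of order $s$ are supported on the sets of size $s$. So we may treat each order separately. Condition (i) gives $\dim T(0)=q$.

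For order two, put $t_i=(w_i,z_i)^T$. The equation $\partial_u\partial_w\phi(0)+\partial_v\partial_z\phi(0)=0$ reads
\begin{equation}\label{pairs}
p_i^Tt_j+p_j^Tt_i=0\qquad\text{for all }\{i,j\}\in H .
\end{equation}
Since $p_4,p_5$ form a basis, the equations with $i\le3$ and $j\in\{4,5\}$ give a matrix $M$ with $t_i=Mp_i$ for $i\le3$. The three pairs in $[3]$ then give $p_i^T(M+M^T)p_j=0$. The symmetric products $p_1p_2$, $p_1p_3$, $p_2p_3$ span the binary quadratics, so $M$ is skew-symmetric. Subtract the solution $(Mp_i)_{i\le d}$ of \eqref{pairs}. Then $t_1=t_2=t_3=0$, and (ii) forces all other $t_i$ to vanish. The solution space is thus one-dimensional, and order two contributes $2d-1$.

For order three, the coordinate of $\partial^3_{au+cv}\phi(0)$ at a triple $S$ is $6\prod_{i\in S}(au_i+cv_i)$. The four triples in (iii) give a basis of the cubic forms in $(a,c)$. Hence $\dim C=4$.
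\end{proof}

\begin{proof}[Proof of Theorem \ref{hemthm}(a)]
Lemma \ref{local} gives Assumption A for \eqref{phi}. Scalings, permutations and translations of $x$ induce symmetries. Let $(e_S)$ be the standard basis of $V$. A subspace invariant under scalings is spanned by some of the $e_S$, and invariance under permutations makes membership depend only on $|S|$. Translation by $a$ induces the map $e_R\mapsto\sum_{S\supseteq R}a^{S\setminus R}e_S$. Hence every invariant subspace has the form
\[
W_s=\spn\{e_S:|S|>s\},\qquad0\le s\le m .
\]

For $s=0$, Assumption B is trivial. For $s\ge3$, the space $U^+(0,u,v)$ of Lemma \ref{local} has dimension $b^+$ modulo $W_s$. So $U^\pm(\xi)\cap W_s=0$ generically. For $s\in\{1,2\}$ we have $T(x)\not\subseteq W_s$, and so
\[
\frac{\dim\{U^\pm(\xi)\cap W_s\}}{b^\pm}\le1-\frac1{3n+3}\le1-\frac{n^2}N\le\frac{\dim W_s}N .
\]
Theorem \ref{main} now gives the rank of the Jacobian. The rank is constant near a generic real $\bm\alpha$. So the fiber through $\bm\alpha$ is locally a manifold of dimension $nr-\min(nr,N)$.
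\end{proof}

For the uniqueness claims in the two corollaries we use Theorem 1.5 of Massarenti and Mella (2024). It states the following for an irreducible non-degenerate variety of dimension $q-1$ in $\mathbb P^{N-1}$ with generically finite Gauss map: if $\rho_{r+1}=(r+1)q\le N$, then a generic point of the $r$th secant variety has a unique decomposition. The Gauss map of a smooth non-linear projective variety is finite (Zak, 1993), and Segre varieties and Grassmannians are smooth. So it remains to check Assumptions A and B.

\begin{proof}[Proof of Corollary \ref{segre}]
Use the weighted model of $\phi=\bigotimes_i(1,y^{(i)})$ with $y^{(i)}\in\C^{n_i-1}$. The group $\prod_iGL(n_i)$ acts irreducibly by symmetries, which gives Assumption B.

Since $n_i\le q$, the size condition forces $k\ge4$. Since $N\le2^d$, it also forces $d\ge5$. The coordinates of $\phi$ are the monomials with at most one variable from each factor. Choose four variables from different factors, and any fifth variable. Label them so that only 4 and 5 can share a factor. Any other variable shares a factor with at most one of 1, 2, 3. Hence Lemma \ref{local} applies.
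\end{proof}

\begin{proof}[Proof of Corollary \ref{grass}]
Use the weighted model of $\phi(y)=\bigwedge_{i=1}^k(e_i+y_i)$, where $e_1,\dots,e_k$ are the first $k$ basis vectors of $\C^n$ and the $y_i$ lie in the span of the others. The group $GL(n)$ acts irreducibly by symmetries, which gives Assumption B. As $q\ge n$, the size condition forces $k\ge4$. It also forces $n-k\ge6$, since otherwise $N\le252$.

Take $y=0$ and generic directions $u=(u_i)$, $v=(v_i)$. Any three of the planes $P_i=\spn\{u_i,v_i\}$ are independent. Derivatives of different orders lie in different graded pieces of $\bigwedge^k\C^n$, and $\dim T(0)=q$. The second-order equation reads
\[
u_i\wedge w_j+w_i\wedge u_j+v_i\wedge z_j+z_i\wedge v_j=0\qquad\text{for all }i\ne j .
\]
Since $u_i,v_i,u_j,v_j$ are independent, it forces $w_i,z_i\in P_i+P_j$. Using two values of $j$ gives $w_i,z_i\in P_i$. Write $(w_i,z_i)^T=M_i(u_i,v_i)^T$ with $2\times2$ matrices $M_i$. The equation becomes $M_j+M_i^T=0$ for all $i\ne j$. As $k\ge3$, all $M_i$ equal one skew-symmetric matrix. So order two contributes $2d-1$.

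One component of $\partial^3_{au+cv}\phi(0)$ is $6\bigwedge_{i=1}^3(au_i+cv_i)$. Its four coefficients as a form in $(a,c)$ are independent, so $\dim C=4$. This proves Assumption A.

Finally, for $4\le k\le6$ we have $N\ge\binom n4$ and $q\le6n$. For $k\ge7$ we have $N\ge\binom n7$ and $q\le n^2$. So the size condition fails only for bounded $n$.
\end{proof}

\section{Proof of Theorem \ref{hemthm}(b)}

Throughout this section $\phi$ is as in \eqref{phi}, with $N\ge40n^3$ and $4\le m\le n/2$. In particular $n\ge9$. We identify $L=V^*$ with the multilinear polynomials of degree at most $m$ that have no constant term. Then $f\in L$ annihilates $T(x)$ exactly when $x$ is a critical point of $f$. As in the theory of weak defectivity (Chiantini and Ciliberto, 2002), we seek a polynomial with non-degenerate critical points at all the columns. We then finish with a monodromy argument.

Call the sets of size $s$ \emph{layer} $s$, and let $E\subseteq V$ be spanned by layers 1 and 2.

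\begin{lemma}\label{layers}
Let $b=b^-=3n-1$. If $(k+b)b\le N-\dim E$, then $k$ generic spaces $U^-$ have a sum of dimension $kb$ modulo $E$.
\end{lemma}

\begin{proof}
We first show that a generic $U^-$ has dimension at least $b-2$ when projected to any one layer $s\in[3,m]$, and dimension $b$ when projected to layers $m-1$ and $m$ together. It suffices to check this at $x=(1,\dots,1)$, with $u,v$ generic. There $U^-$ consists of the functions
\[
g(S)=\sum_{i\in S}c_i+\sum_{\{i,j\}\subseteq S}(u_iw_j+u_jw_i+v_iz_j+v_jz_i).
\]
As multilinear polynomials in the indicator vector of $S$, they form a space of dimension $b$, by the proof of Lemma \ref{local}.

For $2\le s\le n-2$, the inclusion matrix of pairs against $s$-sets has rank $\binom n2$ (Gottlieb, 1966). So the multilinear polynomials of degree at most two that vanish on layer $s$ form a space of dimension at most $n+1$. They are therefore exactly the products of $|S|-s$ with affine functions. Since $g(\emptyset)=0$, a function $g$ vanishing on layer $s$ has the form
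\[
g(S)=(|S|-s)\sum_{i\in S}y_i .
\]
If $g$ also vanishes on an adjacent layer, then $y=0$. This proves the claim for two layers.

For one layer, put $p_i=(u_i,v_i,1)^T$ and $t_i=(w_i,z_i,-y_i)^T$. Comparing the coefficients of pairs gives $p_i^Tt_j+p_j^Tt_i=0$ for all $i\ne j$. Any three of the $p_i$ form a basis. So each triple $J$ gives a matrix $M_J$ with $t_i=M_Jp_i$ for $i\notin J$. As $n\ge9$, two disjoint triples give the same matrix $M$, and thus $t_i=Mp_i$ for all $i$. Letting $i$ and $j$ range over disjoint triples shows that $M$ is skew-symmetric. Hence $y\in\spn\{u,v\}$, which proves the claim for one layer.

Now apply Lemma \ref{stat}(a) to the images of $U^-$ in $V/E$. They have generic dimension $b$, since $m-1\ge3$. Scalings and permutations preserve this family, so $W$ is spanned by a set of layers. There are three cases.
\begin{itemize}
\item If $W=V/E$, then $\sigma_l=N-\dim E\ge lb$.
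\item If $W$ contains neither layer $m-1$ nor layer $m$, then $\kappa(W)=0$.
\item Otherwise $\kappa(W)\le2$ and $\dim W\ge\binom n{m-1}$. Since $N\le m\binom nm\le n\binom n{m-1}$ and $l\le N/b\le N/(2n)$, we get $\dim W\ge2l$.
\end{itemize}
In each case \eqref{formula} gives $\sigma_l\ge lb$. Hence $\sigma_k=kb$.
\end{proof}

For $nr<N$, let $\mathcal P$ be the set of tuples $(f,x_1,\dots,x_r)$ such that $\sum_jT(x_j)$ has dimension $nr$ and is annihilated by $f\in L$. By part (a), $\mathcal P$ is a vector bundle over a non-empty Zariski open subset of $\C^{nr}$. So it is irreducible.

\begin{lemma}\label{hessian}
At a generic point of $\mathcal P$, the Hessian of $f$ is non-singular at every $x_j$.
\end{lemma}

\begin{proof}
By irreducibility and symmetry, it suffices to find one point of $\mathcal P$ with non-singular Hessian at $x_1$. We may take $r$ to be the largest integer with $nr<N$, since columns can be dropped afterwards. Write $r=3K+t$ as in Appendix B. Take $x_1=0$ and generic $x_2,\dots,x_t$, and put $Y=\sum_{i\le t}T(x_i)$. Take generic $\xi_1,\dots,\xi_K$, and define $\Sigma^\pm$ as in Proposition \ref{rado}.

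We have $T(0)\subseteq E$ and $\dim E\le n^2$. By \eqref{minus} and Lemma \ref{layers}, the other summands of $\Sigma^-$ are independent modulo $E$. This has two consequences. First, $\dim\Sigma^-+K=nr$. Second, the annihilator $\mathcal S\subseteq L$ of $\Sigma^-$ contains a polynomial whose quadratic part is the sum of all squarefree quadratic monomials. Its Hessian at $0$ is $\bm 1\bm 1^T-I$, which is non-singular. Also $\Sigma^+=V$, by Appendix B.

Call $c=(c_1,\dots,c_K)\in\prod_jC(\xi_j)$ \emph{good} if each $c_j$ spans a triangle space and
\[
\Sigma(c)=\Sigma^-+\spn\{c_1,\dots,c_K\}
\]
has dimension $nr$. A binary cubic with non-zero discriminant is a product of three pairwise independent factors. So goodness is a Zariski open condition, and by Proposition \ref{rado} a generic $c$ is good.

For generic $(\xi_j,c_j)_{j\le K}$, whether $C(\xi_j)\subseteq\Sigma(c)$ does not depend on $j$. The inclusion cannot hold for all $j$, since $\Sigma^+=V$ and $nr<N$. So it holds for no $j$. Hence some element of the annihilator of $\Sigma(c)$ lies in
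\[
\mathcal S^\circ=\{f\in\mathcal S: f\text{ annihilates none of }C(\xi_1),\dots,C(\xi_K)\}.
\]

Keep the $\xi_j$ fixed, and consider the pairs $(f,c)$ with $f\in\mathcal S^\circ$ and $f(c_j)=0$ for all $j$. They form a vector bundle over $\mathcal S^\circ$, and hence an irreducible variety. We have just shown that $c$ is good on a non-empty open subset of it. As $\mathcal S^\circ$ is dense in $\mathcal S$, the Hessian of $f$ at $0$ is non-singular on another non-empty open subset. Choose $(f,c)$ in both.

By Lemma \ref{triangle}, $\Sigma(c)$ is the limit of sums of $r$ tangent spaces, with $x_1=0$. These sums have dimension $nr$ for small $\epsilon$. So their annihilators converge to the annihilator of $\Sigma(c)$, and they contain polynomials tending to $f$. For small $\epsilon$ these polynomials have non-singular Hessian at $0$.
\end{proof}

\begin{lemma}\label{monodromy}
For $f\in L$ outside a set of measure zero, there is no relation $\sum_za_z\phi(z)=0$ among finitely many distinct critical points $z$ of $f$ in which the $a_z$ are integers, not all zero, with $\sum_za_z=0$.
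\end{lemma}

\begin{proof}
The pairs $(f,z)$ with $\nabla f(z)=0$ form a vector bundle over $\C^n$ of total dimension $N$. So over a non-empty Zariski open set $L^\circ\subseteq L$, the critical points form a finite covering. We may assume that it has at least two sheets.

We claim that its monodromy group is doubly transitive. Let $z\ne z'$. To compute $\dim\{T(z)\cap T(z')\}$, translate so that $z=0$. If $\partial_w\phi(z')\in T(0)$, then $w_iz'_j+w_jz'_i=0$ for all $i\ne j$. The solutions $w$ form a space of dimension at most one. They reduce to $w=0$ if $z'$ has three non-zero coordinates.

Now consider the triples $(f,z,z')$ in which $z\ne z'$ are critical points of $f$. Those where $z$ and $z'$ differ in at least three coordinates form an irreducible variety of dimension $N$. The others form a set of dimension at most $(n+2)+(N-2n+1)<N$. After shrinking $L^\circ$, the covering by ordered pairs of distinct critical points is therefore irreducible, and so connected. This proves the claim.

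On a small ball in $L^\circ$, label the critical points as holomorphic functions $z_1(f),\dots,z_D(f)$. Let $R\subseteq\C^D$ be the space of vectors $a$ such that $\sum_ia_i=0$ and $\sum_ia_i\phi(z_i(f))$ vanishes identically on the ball. By analytic continuation, $R$ is invariant under monodromy. A doubly transitive group acts irreducibly on the vectors with sum zero. Since $\phi$ is injective, $(1,-1,0,\dots,0)\notin R$. Hence $R=0$.

Each non-zero integer vector with sum zero thus gives a relation only on a proper analytic subset of the ball. Countably many balls cover $L^\circ$, which completes the proof.
\end{proof}

We now prove Theorem \ref{hemthm}(b). Write $\Phi(\bm x)=\sum_{j\le r}\phi(x_j)$. The closure $\mathcal V$ of its image has dimension $nr$. Let $B\subseteq\C^{nr}$ be the set of $\bm x$ such that $\Phi(\bm y)=\Phi(\bm x)$ for some $\bm y$ that is not a permutation of $\bm x$. The set $B$ is constructible, and it suffices to show that it is not Zariski dense.

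Suppose it is dense. Then $\mathcal P$ has a non-empty open subset $\mathcal P^\circ$ on which $\bm x\in B$, the point $\Phi(\bm x)$ is a smooth point of $\mathcal V$, and the conclusion of Lemma \ref{hessian} holds.

Take $(f,\bm x)\in\mathcal P^\circ$ and a corresponding $\bm y$. The tangent space of $\mathcal V$ at $\Phi(\bm x)$ is $\sum_jT(x_j)$. It contains the image of the differential of $\Phi$ at $\bm y$. Hence every $y_j$ is also a critical point of $f$. The identity $\sum_j\phi(x_j)-\sum_j\phi(y_j)=0$ is then a relation of the kind considered in Lemma \ref{monodromy}.

On the other hand, non-degenerate critical points persist under small changes of $f$, by the implicit function theorem. So the projection of $\mathcal P^\circ$ to $L$ contains a non-empty open set. This contradicts Lemma \ref{monodromy}. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abo, H., Brambilla, M. C., Galuppi, F., and Oneto, A. (2024). Non-defectivity of Segre--Veronese varieties. \emph{Proc. Amer. Math. Soc. Ser. B}, 11:589--602.

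Abo, H., Ottaviani, G., and Peterson, C. (2009). Induction for secant varieties of Segre varieties. \emph{Trans. Amer. Math. Soc.}, 361:767--792.

\AA dlandsvik, B. (1988). Varieties with an extremal number of degenerate higher secant varieties. \emph{J. Reine Angew. Math.}, 392:16--26.

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{J. Algebraic Geom.}, 4:201--222.

Alexandr, Y., Kileel, J., and Sturmfels, B. (2023). Moment varieties for mixtures of products. In \emph{Proceedings of ISSAC 2023}. arXiv:2301.09068.

Baur, K., Draisma, J., and de Graaf, W. A. (2007). Secant dimensions of minimal orbits: computations and conjectures. \emph{Experiment. Math.}, 16:239--250.

Catalisano, M. V., Geramita, A. V., and Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. \emph{J. Algebraic Geom.}, 20:295--327.

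Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Trans. Amer. Math. Soc.}, 354:151--178.

Ciliberto, C. and Miranda, R. (2005). Matching conditions for degenerating plane curves and applications. In \emph{Projective Varieties with Unexpected Properties}. De Gruyter.

Cruickshank, J., Mohammadi, F., Nixon, A., and Tanigawa, S. (2023). Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

Galuppi, F. (2019). Collisions of fat points and applications to interpolation theory. \emph{J. Algebra}, 534:100--128.

Galuppi, F. and Oneto, A. (2022). Secant non-defectivity via collisions of fat points. \emph{Adv. Math.}, 409:108657.

Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.}, 17:1233--1237.

Hamaguchi, H. and Tanigawa, S. (2024). Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

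Lickteig, T. (1985). Typical tensorial rank. \emph{Linear Algebra Appl.}, 69:95--120.

Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. \emph{Duke Math. J.}, 173. arXiv:2210.13524.

Mohammadi, F., Sidman, J., and Theran, L. (2025). Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389.

Nenashev, G. (2017). A note on Fr\"oberg's conjecture for forms of equal degrees. \emph{C. R. Math.}, 355:272--276.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. \emph{Proc. Cambridge Philos. Soc.}, 66:513--515.

Rado, R. (1942). A theorem on independence relations. \emph{Quart. J. Math.}, 13:83--89.

Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{J. Chemometrics}, 14:229--239.

Taveira Blomenhofer, A. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

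Zak, F. L. (1993). \emph{Tangents and Secants of Algebraic Varieties}. American Mathematical Society.

Zhen, Y. and Wang, J. (2021). Community detection in general hypergraph via graph embedding. arXiv:2103.15035.

\endgroup
\end{document}
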